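# On Corank and Local Rigidity of Abnormal Extremals for Generic Lagrange Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order theory of Agrachev and Sarychev for abnormal extremals assumes corank 1 in its necessary condition and requires the Strong Legendre Condition in its sufficient one. We show that, for generic smooth data nonlinear in the control, every extremal with a nonconstant trajectory has corank 1. Its control is smooth, and its Legendre form nondegenerate, on an open set containing almost every instant of nonzero velocity. An abnormal weak minimizer is rigid on each proper compact subarc lying in this set. If the velocity is an immersion with respect to the control, a generic change of drift and potential already gives corank 1.

**Key words:** Lagrange problem, abnormal extremals, corank, second variation, rigidity, generic properties

**AMS Subject Classifications:** 49K15, 49K40, 58A20, 93C10

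## 1 Introduction

The aim of this paper is to obtain second-order conditions for abnormal extremals in which the hypotheses on the individual extremal are replaced by genericity of the problem.

Consider the Lagrange problem with free final time

$$\mathcal J=\int_0^T\varphi(q,u)\,dt\longrightarrow\min, \tag{1.1}$$

$$\dot q=f(q,u),\qquad q(0)=q^0,\quad q(T)=q^1. \tag{1.2}$$

Here $q$ lies on an $n$-dimensional manifold $M$, and $u(\cdot)$ is a bounded measurable function with values in $R^r$, $r\ge1$. A minimizer admits a nonzero Lagrange multiplier $(\psi_0,\psi(\cdot))$. The resulting extremal is *abnormal* if $\psi_0=0$, and its *corank* is the number of linearly independent multipliers.

Agrachev and Sarychev proved that the second variation along an abnormal weak minimizer of corank 1 is nonnegative [2, Theorem 4.2]. They also proved that a positive definite second variation makes the extremal *rigid*, that is, isolated among the solutions of (1.2) [2, Theorem 4.3]. Positive definiteness requires the Strong Legendre Condition. Neither this condition nor corank 1 follows from optimality. In higher corank, the index conditions of [3, 4] provide a multiplier whose second variation has bounded, but possibly positive, index. The recent Jacobi conditions of Agrachev and Motta [1] for normal extremals have the same gap, which closes in corank 1.

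Corank 1 is commonly regarded as the generic case. This was proved by Bonnard and Kupka [6] for single-input affine systems, and by Chitour, Jean and Trélat [7, 8] for distributions and for control-affine systems with costs quadratic in the control. These are the results closest to ours. Their proofs use the iterated brackets of the vector fields of an affine system. Along an abnormal extremal of such a system the Legendre form vanishes, so Theorem 4.3 of [2] never applies to it. We know of no corresponding genericity theorem for the nonlinear systems treated in [2].

We start from arbitrary smooth data $(\varphi,f)$ and add a perturbation which is a polynomial of degree at most $d$ in $u$, or an arbitrary smooth perturbation ($d=\infty$). For a residual set of perturbations the following statements hold for all end points and all bounded measurable controls at once.

* If $d\ge1$, every extremal with a nonconstant trajectory has corank 1 (Theorem 4.1). The necessary condition of [2] therefore holds for all nonconstant abnormal minimizers (Theorem 5.2). If $\partial f/\partial u$ is injective, $d=0$ suffices, so only the drift and the potential need to be changed.
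* If $d\ge3$, every extremal control is smooth, with nondegenerate Legendre form, on an open set $O$ containing almost every instant at which $\dot q\ne0$ (Theorem 4.2).
* If $d\ge3$, an abnormal weak minimizer is rigid on every compact interval $I\subset O$ other than $[0,T]$ itself. Near an instant of $O$, optimality of an abnormal extremal, its rigidity and the Strong Legendre Condition are equivalent (Theorem 5.3).

Thus, on these subarcs, the conclusion of the sufficient condition of [2] is also *necessary* for optimality. One perturbation serves all members of any given finite-parameter family of problems. We do not prove rigidity of the whole minimizer, or rigidity across instants where the Legendre form degenerates.

The main difficulty is that a measurable control cannot be differentiated, whereas transversality arguments need jets of high order. We first treat a general smooth differential equation with equality constraints, and show that a measurable solution always gives rise to a formal one (Section 3). The idea of passing from an irregular control to a regular one on a suitable submanifold goes back to Sussmann's work [12] on analytic systems, where stratifications are available. We then apply this result to extremals by counting equations and unknowns (Section 4). The use of perturbations depending on the state alone follows Mañé [11]. Finally we derive the optimality conditions from the abstract theorems of [2] and Jacobi's classical argument, and give examples (Section 5).

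## 2 Preliminaries

"Smooth" means $C^\infty$, manifolds are second countable, and intervals have positive length. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

The *data* of the problem form a smooth map $\Phi=(\varphi,f)$ on $M\times R^r$ with $\Phi(q,u)\in R\times T_qM$. Let $\mathcal P_\infty$ be the space of all such maps, and $\mathcal P_d$ the subspace of those which are polynomials of degree at most $d$ in $u$. With uniform convergence of all derivatives on compact sets, these are Fréchet spaces. Their residual subsets are therefore dense.

A *process* is a pair $(\hat q(\cdot),\hat u(\cdot))$ solving $\dot q=f(q,u)$ on a compact interval, with $\hat u\in L_\infty$. Put

$$H=\psi_0\varphi(q,u)+\langle\psi,f(q,u)\rangle .$$

**Definition 2.1** *A multiplier of a process is a pair $(\psi_0,\psi(\cdot))$, where $\psi_0\in R$ and $\psi(\cdot)$ is an absolutely continuous covector along $\hat q(\cdot)$, such that*

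$$\dot\psi=-H_q,\qquad H_u=0\qquad\text{a.e.} \tag{2.1}$$

*A nonzero multiplier with $\psi_0=0$ is abnormal. An extremal is a process together with a nonzero multiplier for which $H=0$ a.e. The Legendre form $\gamma_t$ is the value of $H_{uu}$ along the process.* □

The multipliers form a linear space, and each of them is determined by its value at one instant. Since we do not impose $H=0$ on a multiplier, a bound for the dimension of this space bounds the corank for both fixed and free final time.

To vary the final time along a possibly discontinuous control, we use the usual change of time:

$$\int_0^T v\,\varphi(q,u)\,ds\longrightarrow\min,\qquad \frac{dq}{ds}=v\,f(q,u),\quad q(0)=q^0,\quad q(T)=q^1. \tag{2.2}$$

**Definition 2.2** *A process is a weak minimizer if $(v,u)=(1,\hat u)$ is an $L_\infty$-local minimizer of (2.2). It is rigid if every admissible pair $(v,u)$ close enough to $(1,\hat u)$ in $L_\infty$ is a reparametrization of it:*

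$$\int_0^Tv=T,\qquad u(s)=\hat u\Big(\int_0^sv\Big).$$

*Allowing only $v\equiv1$, we obtain fixed-time weak minimizers and fixed-time rigid processes.* □

For continuous $\hat u$, uniform continuity shows that these notions of weak minimality and rigidity agree with those of [2]. For any $\hat u$, a weak minimizer in the sense of [2] is a fixed-time weak minimizer. A restriction of a weak minimizer to a subinterval is a weak minimizer, and a rigid process is a weak minimizer for every $\varphi$.

The cost in (2.2) and the end-point map $F:(v,u)\mapsto q(T)$ are smooth near $(1,\hat u)$ in $L_\infty$. The covectors annihilating the image of their joint differential are the values $(\psi_0,\psi(T))$ of the multipliers with $H=0$. If $v\equiv1$ is kept fixed, they are the values of all multipliers. The *second variation* along an abnormal extremal is the form $\psi(T)F''$ on $\ker F'$. For $v\equiv1$ it is called the *reduced second variation*.

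We use two results of [2], stated here in the abnormal case. Let $J$ and $F$ be smooth maps from a neighborhood of $0$ in a Banach space $X$ to $R$ and $R^m$, with $F(0)=0$.

**Proposition 2.1** ([2, Theorem 3.4]) *Let $0$ be a local minimizer of $J$ on $F^{-1}(0)$. Suppose the covectors annihilating the image of $(J'(0),F'(0))$ form the line spanned by $(0,\lambda)$. Then $\lambda F''(0)$ is semidefinite on $\ker F'(0)$.* □

**Proposition 2.2** ([2, Theorem 3.2]) *Let $X=L_\infty^r[a,b]$, let $\lambda\in R^{m*}$, and let $Q$ be an $L_2$-continuous quadratic form. Suppose that, as $\|w\|_\infty\to0$,*

$$F(w)=F'(0)w+O(\|w\|_2^2),\qquad \lambda F(w)=\tfrac12Q(w)+o(\|w\|_2^2).$$

*If $Q(w)\ge c\|w\|_2^2$ on $\ker F'(0)$ for some $c>0$, then $0$ is isolated in $F^{-1}(0)$.* □

## 3 Smooth Differential Equations with Equality Constraints: Formal Solutions

Let $Z$ and $G$ be smooth vector functions on an open set $D\subset R^{n_1}\times R^{n_2}$. Consider the system

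$$\dot z=Z(z,w),\qquad G(z,w)=0. \tag{3.1}$$

No rank condition is imposed on $G$. A *null* set is a set of outer Lebesgue measure zero. Neither the set $E$ nor the function $w$ below has to be measurable.

**Theorem 3.1 (Existence of a Formal Solution)** *Let $E\subset R$ be a set which is not null. Let $z(\cdot)$ be defined near $E$ and differentiable at its points, and let $w:E\to R^{n_2}$ be any function. Suppose that $c(t)=(z(t),w(t))$ lies in $D$ and satisfies (3.1) for all $t\in E$. Then there are $t_0\in E$ and a germ at $0$ of a smooth curve $\tilde c=(\tilde z,\tilde w)$, with $\tilde c(0)=c(t_0)$, such that $\dot{\tilde z}-Z(\tilde c)$ and $G(\tilde c)$ are flat at $0$.* □

**Proof:** Among the embedded submanifolds $S\subset D$ for which $c^{-1}(S)$ is not null, choose one of least dimension $\delta$. Replace $E$ by $c^{-1}(S)$. Minimality gives the following property.

> (∗) If $h$ is smooth on an open subset of $S$, then $h$ is flat at $c(t)$ for almost every $t\in E$ with $h(c(t))=0$.

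Indeed, as in the proof of Sard's theorem, the zeros at which $h$ is not flat are covered in each chart by the sets $\{\partial^\alpha h=0,\ d\,\partial^\alpha h\ne0\}$. These are countably many submanifolds of dimension $\delta-1$, and each has a null preimage.

Let $\pi:S\to R^{n_1}$ be the projection $(z,w)\mapsto z$. After shrinking $E$ to a subset which is not null, we may assume that $d\pi$ has the same rank $\rho$ at all points of $c(E)$. Near each such point, some $\rho$ components $x$ of $z$ can be completed to coordinates $(x,y)$ on $S$. Countably many such charts cover $c(E)$. Shrinking $S$ and $E$ again, we may assume that $S$ is a bounded open box in these coordinates.

Write $z=(x,\zeta)$, and split $Z|_S=(\xi,\chi)$ accordingly. On $S$ we have $\zeta=k(x,y)$ for a smooth function $k$. The rank condition means that $k_y=0$ on $c(E)$. By (∗), $k_y$ is flat at $c(t)$ for almost all $t\in E$.

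We claim that for almost every $t\in E$ there is a sequence $t_i\to t$ in $E\setminus\{t\}$ such that

$$|c(t_i)-c(t)|^{\delta+1}\le|t_i-t|, \tag{3.2}$$

where distances are measured in the coordinates $(x,y)$. An instant with no such sequence belongs to one of the sets

$$E_j=\{t\in E:\ |c(t')-c(t)|^{\delta+1}>|t'-t|\ \text{ whenever } t'\in E,\ 0<|t'-t|<1/j\}.$$

Take an interval $I$ shorter than $1/j$, and cover $S$ by $O(\varepsilon^{-\delta})$ sets of diameter at most $\varepsilon$. The instants of $E_j\cap I$ which $c$ maps into one of these sets lie within $\varepsilon^{\delta+1}$ of each other. Hence $E_j\cap I$ has outer measure $O(\varepsilon)$. Letting $\varepsilon\to0$ proves the claim.

Let $t$ admit a sequence (3.2), and let $k_y$ be flat at $c(t)$. Then

$$k(x(t_i),y(t_i))-k(x(t_i),y(t))=O\big(|c(t_i)-c(t)|^{2\delta+2}\big)=O(|t_i-t|^2).$$

Consequently

$$\zeta(t_i)-\zeta(t)=k_x(c(t))\,\dot x(t)\,(t_i-t)+o(|t_i-t|).$$

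Dividing by $t_i-t$ and using (3.1), we see that the smooth function $\chi-k_x\xi$ vanishes at $c(t)$. This holds for almost all $t\in E$. By (∗) there is $t_0\in E$ such that both $\chi-k_x\xi$ and $G|_S$ are flat at $c(t_0)=(x_0,y_0)$.

Solve $\dot{\tilde x}=\xi(\tilde x,y_0)$, $\tilde x(0)=x_0$, and let $\tilde c$ be the curve in $S$ with coordinates $(\tilde x,y_0)$. Then $G(\tilde c)$ is flat at $0$, and so is

$$\dot{\tilde z}-Z(\tilde c)=\big(0,\ (k_x\xi-\chi)(\tilde c)\big).\qquad\square$$

## 4 Extremals of a Generic Lagrange Problem

Fix a smooth family of data $\Phi_s=(\varphi_s,f_s)$, $s\in R^l$. The case $l=0$ is that of a single problem.

**Theorem 4.1 (Corank Theorem)** *Suppose that either $1\le d\le\infty$, or $d=0$ and $\partial f_s/\partial u$ is everywhere injective. Then there is a residual set $\mathcal R\subset\mathcal P_d$ with the following property. For every $P\in\mathcal R$ and every $s$, the multipliers of any process of $\Phi_s+P$ with a nonconstant trajectory form a space of dimension at most 1.* □

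In particular, a nonconstant abnormal extremal has corank 1 and admits no normal multiplier. The same is true of each of its nonconstant subarcs. Some hypothesis on $\partial f/\partial u$ is needed when $d=0$: if $f$ does not depend on $u$, every process has at least $n$ independent multipliers.

**Definition 4.1** *An instant $t$ is regular for an extremal if, on a neighborhood of $t$ in $[0,T]$, the control agrees a.e. with a smooth function along which $f\ne0$ and $\det\gamma\ne0$. The set of regular instants, which is open in $[0,T]$, is denoted by $O$.* □

**Theorem 4.2 (Regularity Theorem)** *If $3\le d\le\infty$, the set $\mathcal R$ can be chosen so that, in addition, for every $P\in\mathcal R$, every $s$ and every extremal of $\Phi_s+P$, the set $O$ contains almost every $t$ with $\dot{\hat q}(t)\ne0$.* □

Both theorems will follow from the absence of formal solutions to certain overdetermined systems. Fix a countable atlas of $M$ which is closed under permutations of coordinates, and work in one of its charts $x=(x_1,\dots,x_n)$. Let $\Phi=(\varphi,f)=\Phi_s+P$.

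Take $m\in\{1,2\}$ and numbers $\psi_0^i\in\{0,1\}$, $i=1,\dots,m$, at most one of which equals 1. Put $\lambda^i=(\psi^i_0,\psi^i)$ and $H^i=\lambda^i\Phi(x,u)$. Consider the following equations for functions $x,u,\psi^i$ of $t$ and constants $h^i$:

$$\dot x-f(x,u)=0, \tag{4.1}$$

$$\dot\psi^i_j+\partial H^i/\partial x_j=0,\qquad j=2,\dots,n, \tag{4.2}$$

$$H^i_u=0, \tag{4.3}$$

$$\psi^i_0\varphi(x,u)+\psi^i\dot x-h^i=0. \tag{4.4}$$

The conservation law (4.4) takes the place of the adjoint equation with $j=1$. We need three kinds of systems, and we omit the superscript $i$ when $m=1$.

* **System A** is (4.1)–(4.4) with $m=2$. It has $3n+r$ unknown scalar functions and $3n+2r$ equations.
* **System B$_k$**, $1\le k\le r$, is (4.1)–(4.4) with $m=1$, together with $\Delta_k=0$. Here $\Delta_k$ is the leading principal minor of order $k$ of $H_{uu}$, and $\Delta_0=1$. It has $2n+r$ unknown functions and $2n+r+1$ equations.
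* **System C** is (4.1)–(4.4) with $m=1$, together with $\lambda\Phi(x,\bar u)=0$ and $\lambda\Phi_u(x,\bar u)=0$ for a new unknown function $\bar u$. It has $2n+2r$ unknown functions and $2n+2r+1$ equations.

An *$N$-jet solution* consists of a value of $s$, constants $h^i$, and polynomials in $t$ of degree at most $N+1$ which satisfy the system modulo $t^{N+1}$. At $t=0$ we also require the following open conditions: $x$ lies in the chart, $\dot x_1\ne0$, the $\lambda^i$ are linearly independent, $\Delta_{k-1}\ne0$ in case B$_k$, and $\bar u\ne u$ in case C.

**Lemma 4.3** *Let $N=l+3n+2r+2$. Under the hypothesis of Theorem 4.1, the set of $P\in\mathcal P_d$ for which System A has an $N$-jet solution is meagre. If $d\ge3$, the same holds for Systems B$_k$ and C.* □

**Proof:** Choose a finite-dimensional space of smooth sections of $R\times TM$ which realizes every $(N+1)$-jet at every point of $M$. To obtain one, embed $M$ in a Euclidean space, take finitely many sections spanning every fibre, and multiply them by the ambient polynomials of degree at most $N+1$. Let $\mathcal A\subset\mathcal P_d$ consist of the polynomials in $u$ of degree at most $\min(d,3)$ with coefficients in this space.

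Let $W$ be the set of all collections (a value of $s$, constants, polynomials) which meet the open conditions above. Fix $P_0\in\mathcal P_d$. For $a\in\mathcal A$ and $\omega\in W$, let $\Gamma(a,\omega)$ be the left-hand sides of the system for $P=P_0+a$, taken modulo $t^{N+1}$. This is a smooth map between finite-dimensional manifolds. We show that it is a submersion at each of its zeros.

We first vary $a$. The map $\Gamma$ depends only on the $(N+1)$-jets at $x(0)$ of the coefficients of $a$. We may therefore use any variation of the allowed degree in $u$ which is defined for $x$ near $x(0)$. Let $\theta=\theta(x_1)$ be the local inverse of $t\mapsto x_1(t)$, and take

$$\begin{aligned}\delta a={}&a_0(\theta)+\sum_{j=2}^na_j(\theta)\big(x_j-x_j(\theta)\big)+b(\theta)\big(u-u(\theta)\big)\\&+\tfrac12c(\theta)\big(u_k-u_k(\theta)\big)^2+L(\theta,u)^2\big[e_0(\theta)+e_1(\theta)(u-\bar u(\theta))\big].\end{aligned}$$

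The coefficients are arbitrary smooth vector or matrix functions with $1+n$ rows. The term with $b$ is present only if $d\ge1$, the term with $c$ only in case B$_k$, and the last term only in case C. In that case

$$L(t,u)=\frac{\langle u-u(t),\,\bar u(t)-u(t)\rangle}{|\bar u(t)-u(t)|^2}.$$

Along $(x(t),u(t))$ we have

$$\delta a=a_0(t),\qquad \partial_{x_j}\delta a=a_j(t)\quad(j\ge2),\qquad \partial_u\delta a=b(t).$$

The matrix with rows $\lambda^i(t)$ has a smooth right inverse near $t=0$. Hence we can prescribe the variations of the following left-hand sides, in the order listed and without disturbing the preceding ones.

1. Those of (4.1), and of (4.4) for the index with $\psi_0^i=1$ if there is one. Up to sign they are the components of $a_0$.
2. Those of (4.2), which are $\lambda^ia_j$.
3. Those of (4.3) if $d\ge1$, which are $\lambda^ib$.
4. In case B$_k$, that of $\Delta_k$, which is $\Delta_{k-1}\lambda c$.
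5. In case C, those of the two additional equations. They are $\lambda e_0$ and $\lambda e_1$, each up to terms containing only coefficients chosen earlier.

There remain the equations (4.4) with $\psi_0^i=0$ and, if $d=0$, the equations (4.3). They do not contain $a$. It is therefore enough to prescribe their variations by varying $\omega$.

Let $0\le\kappa\le N$. The variation $\delta x=\xi t^{\kappa+1}$ changes the remaining equations (4.4) by

$$(\kappa+1)\,\psi^i(0)\xi\,t^\kappa+O(t^{\kappa+1}),$$

and changes (4.3) by $O(t^{\kappa+1})$. The leading coefficients can be chosen freely, because the covectors $\psi^i(0)$ with $\psi_0^i=0$ are independent. Induction on $\kappa$ settles the case $d\ge1$.

If $d=0$, we also use the variations $\delta\psi^i=p^it^\kappa$. They change (4.3) by

$$p^if_u(x(0),u(0))\,t^\kappa+O(t^{\kappa+1}),$$

and change (4.4) by $O(t^\kappa)$. Since $f_u$ is injective, these leading coefficients can also be chosen freely. For $\kappa=0,\dots,N$ in turn, we adjust the coefficient of $t^\kappa$ first in (4.3) and then in (4.4). No step disturbs an earlier one. Thus $\Gamma$ is a submersion at its zeros.

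Let $\nu\le3n+2r$ be the number of unknown scalar functions. Then $\dim W\le l+2+\nu(N+2)$, while $\Gamma$ has at least $(\nu+1)(N+1)$ components. Hence $\Gamma^{-1}(0)$ is a manifold of dimension at most

$$\dim\mathcal A+l+1+\nu-N<\dim\mathcal A. \tag{4.5}$$

Its projection to $\mathcal A$ has measure zero. So, for every $P_0$ and almost every $a\in\mathcal A$, the system for $P_0+a$ has no $N$-jet solution.

Finally, $W$ is a countable union of compact sets. The set of $P$ admitting a solution in one of these compact sets is closed. We have just shown that it has empty interior. □

Let $\mathcal R$ be the complement of the union of these meagre sets, taken over all charts of the atlas, all choices of the $\psi_0^i$, and all systems to which the lemma applies. It is residual.

**Proof of Theorem 4.1:** Suppose that a nonconstant process has two independent multipliers. Their values are independent at every instant. Taking linear combinations, we may assume that $\psi_0^1=0$ and $\psi_0^2\in\{0,1\}$.

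The velocity is nonzero on a set of positive measure. Hence there are a chart and a set $E$ of positive measure on which the trajectory lies in the chart, $\dot x_1\ne0$, and the state equation and (2.1) hold. Apply Theorem 3.1 with

$$z=(x,\psi^1,\psi^2),\qquad w=u,\qquad Z=(f,-H^1_x,-H^2_x),\qquad G=(H^1_u,H^2_u).$$

We obtain a smooth germ which satisfies (4.1)–(4.3) and the full adjoint equations up to flat functions. Along this germ

$$\frac{dH^i}{dt}=H^i_x(\dot x-f)+(\dot\psi^i+H^i_x)f+H^i_u\dot u$$

is flat. So (4.4) also holds up to a flat function, with $h^i=H^i|_{t=0}$. The open conditions at $t=0$ are inherited from the instant $t_0\in E$. The Taylor polynomials of degree $N+1$ of the germ form an $N$-jet solution of System A, which is impossible for $P\in\mathcal R$. □

**Proof of Theorem 4.2:** Normalize the multiplier so that $\psi_0\in\{0,1\}$. Let $E_*$ be the set of full measure on which the state equation, (2.1), $H=0$ and $|\hat u(t)|\le\|\hat u\|_\infty$ all hold. Let $E\subset E_*$ be the part where $f\ne0$.

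If $\det\gamma_t=0$, then $\Delta_{k-1}\ne0$ and $\Delta_k=0$ for some $k$. Suppose this happened on a subset of $E$ which is not null. Then one chart and one $k$ would serve on such a subset. Theorem 3.1 with $G=(H_u,\Delta_k)$ would give, exactly as above, an $N$-jet solution of System B$_k$. Hence $\det\gamma_t\ne0$ a.e. on $E$.

Next consider the instants $t\in E$ at which the equations

$$H(\hat q(t),\psi(t),u)=0,\qquad H_u(\hat q(t),\psi(t),u)=0 \tag{4.6}$$

have a solution different from $\hat u(t)$. Choose one such solution $\bar u(t)$ for each of them. If these instants did not form a null set, Theorem 3.1 with $w=(u,\bar u)$ would give an $N$-jet solution of System C.

Thus for almost every $t_0\in E$ the form $\gamma_{t_0}$ is nondegenerate and $\hat u(t_0)$ is the only solution of (4.6). Fix such a $t_0$. As $t\to t_0$ within $E_*$, the values $\hat u(t)$ stay bounded, and each of their limit points solves (4.6) at $t_0$. Therefore $\hat u(t)\to\hat u(t_0)$.

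By the implicit function theorem, $\hat u(t)=U(\hat q(t),\psi(t))$ for $t\in E_*$ near $t_0$, where $U$ is the smooth local solution of $H_u=0$. Near $t_0$ the pair $(\hat q,\psi)$ then solves a smooth differential equation, so it is smooth, and so is $U(\hat q,\psi)$. By continuity $f\ne0$ and $\det\gamma\ne0$ near $t_0$. Hence $t_0\in O$. □

**Remark.** The data for which the conclusion of Theorem 4.1 holds contain a set which is *open* and dense in the Whitney topology of $\mathcal P_\infty$. To see this, add to System A the adjoint equations with $j=1$, and replace $\dot x_1\ne0$ by $\dot x\ne0$. Call an $(N+1)$-jet of data at $(q,u)$ bad if this system has an $N$-jet solution starting at $(q,u)$. This condition does not depend on the chart, and it is semialgebraic.

In the proof of Lemma 4.3, keep $(x(0),u(0))$ fixed and let $\mathcal A$ be the space of all $(N+1)$-jets at that point. The count (4.5), with $l=0$ and $N$ arbitrary, shows that the bad jets have codimension at least $N-3n-r-1$. The same is true of their closure [5]. For large $N$ this number exceeds $n+r$. By Thom's transversality theorem [9], the data whose jets avoid that closure form an open dense set. □

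## 5 Optimality and Rigidity of Abnormal Extremals

We begin with an auxiliary problem on a fixed interval:

$$\int_\alpha^\beta g_0(t,y,w)\,dt\longrightarrow\min,\qquad \dot y=g(t,y,w),\quad y(\alpha)=y(\beta)=0. \tag{5.1}$$

We assume that $g(t,0,0)=0$. The functions $g_0,g$ are measurable in $t$ and smooth in $(y,w)$ near $0$, and each of their derivatives in $(y,w)$ is bounded. Multipliers of the zero process are defined as in (2.1), with the Hamiltonian $K=\eta_0g_0+\eta g$.

Put $A=g_y$ and $B=g_w$ along the zero process. Let $(0,\eta)$ be an abnormal multiplier, so that $\dot\eta=-\eta A$ and $\eta B=0$. For $I=[a,b]\subset[\alpha,\beta]$ and $w\in L_2(I)$, let $z$ solve $\dot z=Az+Bw$, $z(a)=0$. Define

$$Q_I(w)=\int_I\big(K_{yy}(z,z)+2K_{yw}(z,w)+K_{ww}(w,w)\big)\,dt,\qquad \mathcal N_I=\{w:\ z(b)=0\}.$$

Let $y$ solve $\dot y=g(t,y,w)$, $y(a)=0$, with $\|w\|_\infty$ small. Gronwall's inequality gives $\|y\|_\infty=O(\|w\|_2)$ and $\|y-z\|_\infty=O(\|w\|_2^2)$. Moreover,

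$$\eta(b)y(b)=\int_I\eta\,(g-Ay-Bw)\,dt=\tfrac12Q_I(w)+O(\|w\|_\infty\|w\|_2^2).$$

Proposition 2.2 therefore yields the following implication.

> (S) If $Q_I\ge c\|\cdot\|_2^2$ on $\mathcal N_I$ for some $c>0$, then $w=0$ is isolated in $L_\infty(I)$ among the controls with $y(a)=y(b)=0$.

The next lemma is Jacobi's argument in its Hilbert space form (compare [10]).

**Lemma 5.1** *Let $I,I_1\subset[\alpha,\beta]$ be closed intervals with exactly one common point. Suppose that:*

1. *$w=0$ is an $L_\infty$-local minimizer of (5.1);*
2. *$(0,\eta)$ is an abnormal multiplier on $[\alpha,\beta]$ whose restriction spans the multipliers on $I_1$;*
3. *$K_{ww}$ has an essentially bounded inverse on $I$.*

*Then, for a suitable sign of $\eta$, the matrix $K_{ww}$ is uniformly positive definite on $I$, and $Q_I$ satisfies the hypothesis of (S).* □

**Proof:** Put $I'=[\alpha,\beta]$. Restriction of multipliers is injective, so $(0,\eta)$ also spans the multipliers on $I'$. By Proposition 2.1 we can choose its sign so that $Q_{I'}\ge0$ on the bounded elements of $\mathcal N_{I'}$. These are dense in $\mathcal N_{I'}$, which is closed and of finite codimension in $L_2$. Hence $Q_{I'}\ge0$ on $\mathcal N_{I'}$. Extending controls by zero, we get $Q_I\ge0$ on $\mathcal N_I$.

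The form $Q_I$ differs from $\int_IK_{ww}(w,w)\,dt$ by a compact form. Suppose that $K_{ww}$ had a negative eigenvalue on a set of positive measure in $I$. Then this integral would be at most $-\varepsilon\|w\|_2^2$ on an infinite-dimensional subspace of $\mathcal N_I$. An orthonormal sequence in that subspace would contradict $Q_I\ge0$. So $K_{ww}\ge0$ a.e. on $I$, and assumption 3 makes it uniformly positive definite there.

Suppose now that $w_j\in\mathcal N_I$, $\|w_j\|_2=1$ and $Q_I(w_j)\to0$. Let $w$ be the weak limit of a subsequence. Uniform positivity of $K_{ww}$ and compactness of the remaining terms give $w\ne0$ and $Q_I(w)=0$.

Extend $w$ and the corresponding $z$ by zero to $I'$. Since $Q_{I'}$ is nonnegative on $\mathcal N_{I'}$, the element $w$ is $Q_{I'}$-orthogonal to $\mathcal N_{I'}$. Hence there is a covector $\mu$ such that $Q_{I'}(w,\tilde w)+\mu\tilde z(\beta)=0$ for all $\tilde w\in L_2(I')$. Define $p$ by the first equation below and $p(\beta)=\mu$. Integration by parts gives the second one:

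$$\dot p=-pA-K_{yy}z-K_{yw}w,\qquad K_{ww}w+K_{wy}z+pB=0. \tag{5.2}$$

On $I_1$ both $w$ and $z$ vanish, so $(0,p)$ is a multiplier there. By assumption 2, $p=c\eta$ on $I_1$ for a constant $c$. Replacing $p$ by $p-c\eta$ preserves (5.2). Now $z$ and $p$ both vanish at the common point of $I$ and $I_1$.

On $I$, the second equation of (5.2) expresses $w$ linearly through $(z,p)$. So $(z,p)$ solves a linear homogeneous system with bounded coefficients and vanishes at one point. It follows that $w=0$, a contradiction. □

We now return to the problem (1.1)–(1.2).

**Theorem 5.2 (Necessary Optimality Condition)** *Under the hypothesis of Theorem 4.1, let the data be $\Phi_s+P$ with $P\in\mathcal R$. Consider a process with a nonconstant trajectory and an abnormal multiplier. For a suitable sign of the multiplier the following statements hold.*

1. *If the process is a weak minimizer, then the second variation is nonnegative on the whole of $\ker F'$. If it is a fixed-time weak minimizer, the same holds for the reduced second variation.*
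2. *Let the process be a fixed-time weak minimizer. Let $I\subset[0,T]$ be a closed interval on which $\gamma_t$ has an essentially bounded inverse, and suppose that $\hat q$ is nonconstant on some component of $[0,T]\setminus I$. Then the restriction of the process to $I$ is fixed-time rigid.* □

The control may have arbitrary discontinuities in both statements.

**Proof:** By Theorem 4.1 the given multiplier spans all the multipliers. For a weak minimizer, the multiplier rule for (2.2) then shows that it satisfies $H=0$. So statement 1 follows from Proposition 2.1.

For statement 2, let $\Pi_t$ be the flow of $f(\cdot,\hat u(t))$, defined near $q^0$. Take coordinates $y$ centered at $q^0$, and substitute $q=\Pi_t(y)$, $u=\hat u(t)+w$. The fixed-time problem takes the form (5.1). Multipliers correspond by $\eta_0=\psi_0$, $\eta=\Pi_t^*\psi$, and $K_{ww}=\gamma_t$.

Let $I_1$ be the closure of a component of $[0,T]\setminus I$ on which $\hat q$ is nonconstant. Theorem 4.1, applied to this subarc, verifies assumption 2 of Lemma 5.1. The lemma and (S) finish the proof. □

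For the same data, Theorem 4.1 also supplies the corank hypothesis of Theorems 4.2, 5.3 and 5.4 of [2], in their original formulation, for every nonconstant abnormal extremal.

**Theorem 5.3 (Rigidity of Abnormal Minimizers)** *Let $3\le d\le\infty$, and let the data be $\Phi_s+P$ with $P\in\mathcal R$. Consider any abnormal extremal on $[0,T]$ and its set $O$ of regular instants, which contains almost every instant of nonzero velocity.*

1. *If the extremal is a weak minimizer, then its restriction to every compact interval $I\subset O$ with $I\ne[0,T]$ is rigid.*
2. *For $t\in O$ the following are equivalent:*
   * *(a) the form $\gamma_t$ is definite;*
   * *(b) the extremal is rigid on some closed interval which is a neighborhood of $t$ in $[0,T]$;*
   * *(c) the extremal is a weak minimizer on some such interval.* □

**Proof:** We first eliminate the free time on a compact interval $I'=[\alpha,\beta]\subset O$. Extend the process smoothly a little beyond $I'$. Since $\hat q$ is an immersion, there is a local diffeomorphism $\Theta(\sigma,y)$, defined for $\sigma$ near $I'$ and small $y\in R^{n-1}$, with $\Theta(\sigma,0)=\hat q(\sigma)$. The system pulled back by $\Theta$ is $\dot\sigma=f^\sigma$, $\dot y=f^y$. At the points $(\sigma,0,\hat u(\sigma))$ we have $f^\sigma=1$ and $f^y=0$. Taking $\sigma$ as the new time, we obtain a problem (5.1) with

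$$g=f^y/f^\sigma,\qquad g_0=\varphi/f^\sigma,\qquad u=\hat u(\sigma)+w.$$

We compare the two problems in three respects.

*Minimizers.* A small admissible control $w$ of (5.1) gives the admissible pair $(v,u)=(1/f^\sigma,\hat u+w)$ for (2.2) on $I'$. This pair is close to $(1,\hat u)$ and has the same cost. So weak minimality on $I'$ implies assumption 1 of Lemma 5.1.

*Rigidity.* Let $(v,u)$ be admissible on $I=[a,b]\subset I'$ and close to $(1,\hat u)$. Its trajectory lifts to a curve $(\sigma(s),y(s))$ which starts at $(a,0)$ and stays close to $(s,0)$. The lift ends at $(b,0)$, because $\Theta$ is injective near that point. The map $s\mapsto\sigma(s)$ is an increasing bi-Lipschitz map of $I$ onto itself, close to the identity. The formula

$$w(\sigma(s))=u(s)-\hat u(\sigma(s))$$

therefore defines a small control on $I$ with $y(a)=y(b)=0$. If $w=0$, then $y=0$, $d\sigma/ds=v$ and $u=\hat u\circ\sigma$. Thus the conclusion of (S) implies rigidity on $I$.

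*Multipliers.* Write $\psi=(\psi_\sigma,\eta)$ and $\eta_0=\psi_0$, and regard $K$ as a function of $(\sigma,y,u)$. Then

$$H=f^\sigma(K+\psi_\sigma).$$

Where $H=0$ and $f^\sigma=1$, the functions $H$ and $K$ have the same first derivatives in $(\sigma,y,u)$. So a multiplier with $H=0$ gives a multiplier $(\eta_0,\eta)$ of (5.1). Conversely, along a multiplier of (5.1) we have $dK/dt=K_\sigma$, since $K_u=0$ and $f^y=0$. Setting $\psi_\sigma=-K$ therefore gives a multiplier with $H=0$. This correspondence is a linear bijection on each subinterval, and under it $K_{ww}=\gamma_t$. By Theorem 4.1, assumption 2 of Lemma 5.1 holds for every $I_1\subset I'$. Assumption 3 holds for every $I\subset I'$, because $I'\subset O$.

To prove statement 1, note that $O$ is open in $[0,T]$ and $I\ne[0,T]$. So there is an interval $I_1$ adjacent to $I$ such that $I'=I\cup I_1\subset O$. The extremal is a weak minimizer on $I'$. Lemma 5.1 and (S) show that it is rigid on $I$.

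In statement 2, (b) clearly implies (c). Suppose (c) holds. Choose $I'\subset O$ inside the given interval and split it as $I\cup I_1$ with $t\in I$. Lemma 5.1 and the continuity of $\gamma$ on $O$ give (a).

Finally, suppose (a) holds, and choose the sign so that $\gamma_t>0$. On a short interval $I$ around $t$ we have $\|z\|_2\le C|I|\,\|w\|_2$. The term with $K_{ww}$ then dominates $Q_I$, and (S) gives (b). This last implication needs no genericity; compare [2, Corollary 5.5]. □

**Corollary 5.4 (Simultaneous Loss of Rigidity and Optimality)** *Under the assumptions of Theorem 5.3, suppose that $O=[0,T]$ and that $\gamma_0$ is definite. Then there is $t^*\in(0,T]$ such that the restriction of the extremal to $[0,t]$ is rigid for $0<t<t^*$ and is not a weak minimizer for $t^*<t\le T$.* □

**Proof:** Let $t^*$ be the supremum of those $t$ for which the restriction to $[0,t]$ is a weak minimizer. It is positive by statement 2 of Theorem 5.3. Statement 1, applied to these restrictions, gives rigidity for $t<t^*$. □

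We finish with examples. Consider on $R^3$ the system

$$\dot x=1,\qquad \dot y=u,\qquad \dot z=u^2-y^2-ky^3,$$

and the abnormal extremal $x=t$, $y=z=u=0$, $\psi=(0,0,1)$. All its instants are regular. The end condition on $x$ determines the final time.

First, Theorem 5.3 is not vacuous. Take any $f$ which is $C^2$-close to this one near $(q,u)=(0,0)$. At that point the equations $H=H_u=0$, with $\psi_0=0$ and $\psi_z=1$, can be solved for $\psi_x,\psi_y$, and $H_{uu}>0$ there. Solving $H_u=0$ for $u$ and integrating the resulting Hamiltonian system, we obtain a regular abnormal extremal. Its short arcs are rigid. So abnormal weak minimizers exist for an open set of data.

Second, genericity cannot be dropped. Take $k=0$, $\varphi=u^2$ and $T>\pi$. The reference process is a global minimizer. Its abnormal second variation $2\int_0^T(\dot y^2-y^2)\,dt$, with $y(0)=y(T)=0$, is indefinite. The curves $y=\varepsilon\sin t$ show that the proper subarc $[0,\pi]$ is not rigid.

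Third, our argument cannot give rigidity of the whole arc. Take $k=1$, $\varphi=y$ and $T=\pi$. For a multiplier on any subarc, $H_u=0$ gives $\psi_y=0$, and the adjoint equation then gives $\psi_0=0$. The condition $H=0$ gives $\psi_x=0$. So the multipliers with $H=0$ form a line on every subarc, which is the only consequence of Theorem 4.1 used in the proof of Theorem 5.3. The end conditions read

$$y(0)=y(\pi)=0,\qquad \int_0^\pi(\dot y^2-y^2)\,dt=\int_0^\pi y^3\,dt. \tag{5.3}$$

Write $y=c\sin t+\rho$, with $\rho$ orthogonal to $\sin t$ in $L_2$. The left integral is at least $\frac34\|\dot\rho\|_2^2$. For small controls, (5.3) therefore implies

$$\tfrac12\|\dot\rho\|_2^2\le\tfrac43c^3+O(c^4).$$

Every small nonzero solution thus has $c>0$ and cost $2c+O(c^{3/2})>0$, so the reference process is a weak minimizer. On the other hand, for each small $c>0$ the intermediate value theorem gives $b\in(0,c)$ such that $y=c\sin t+b\sin2t$ solves (5.3). This minimizer is rigid on all its proper subarcs, but not on $[0,\pi]$.
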